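# Hardness and LP Rounding for the Additional Time Slots in the Active Time Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the active time problem, where preemptive jobs with integral windows are scheduled on a machine that runs at most $g$ jobs in each open time slot. The 2-approximation of Călinescu and Wang opens the slots containing the time marks of an LP solution, and then opens additional slots to make the schedule feasible. We ask how well the number of additional slots can be minimized. Assuming the Exponential Time Hypothesis, no polynomial time algorithm achieves a constant ratio. The ratio must be $\Omega(\log\log N)$, where $N$ counts the jobs and slots, even if the algorithm may use capacity $g+g^{1-\eta}$ for a fixed $\eta\in(0,1)$. We also give two algorithms that allow arbitrary nonnegative slot costs. The first uses capacity $g+h$, for any integer $1\le h\le g$, and pays at most $3+\ln(g/h)$ times the optimum for capacity $g$. The second uses no extra capacity and has ratio $2p$, where $p$ is the largest processing time.

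## 1 Introduction

The active time model of Chang, Gabow and Khuller [6] describes a machine whose energy use depends only on how long it is on. Chang, Khuller and Mukherjee [7] gave a 2-approximation by LP rounding, and Kumar and Khuller [10] gave a greedy one. Saha and Purohit [17] proved NP-completeness. Cao et al. [4] extended this to nested windows and gave a $9/5$-approximation for that case. Albers and van der Heijden [2] recently studied weighted throughput under an active time budget.

Călinescu and Wang [3] obtain the ratio 2 in two stages. They first open the set $\Gamma$ of slots in which the accumulated LP value reaches a multiple of $1/2$. Most of their work goes into the second stage, which chooses *additional* slots and charges them to $\Gamma$. This suggests a question that, to our knowledge, has not been asked: can the second stage be made nearly optimal? That is, given $\Gamma$, can one find a feasible schedule whose number of additional slots is within a constant factor of the minimum?

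The question is a special case of the active time problem with slot costs. That problem can be solved exactly for unit jobs [8]. In general, the best ratio we know of is $1+\ln g$, from Wolsey's algorithm for submodular cover [18] (see also [6]). The reductions in [4, 17] concern exact solutions and do not exclude a constant ratio.

In this paper, we show that the answer is no under the Exponential Time Hypothesis (ETH). The lower bound is $\Omega(\log\log N)$, and it survives $g^{1-\eta}$ units of extra capacity for any fixed $\eta\in(0,1)$ (Theorem 1). In contrast, $\epsilon g$ units of extra capacity allow the ratio $3+\ln(1/\epsilon)$ (Theorem 4), and bounded processing times allow a constant ratio with no extra capacity (Theorem 3). We do not close the gap between $\log\log N$ and $\log g$ for the general problem.

Several ingredients come from earlier work. Using tight jobs to lower capacities, and long jobs to carry information, appears in [17]. Our hitting set instances are those of Lund and Yannakakis [12], built on the PCP of Moshkovitz and Raz [15]. We arrange them by a random ordering, as in Malitz's book embeddings [13], and the resulting size $2^{n^{1/2+\epsilon}}$ is in the spirit of [1]. The algorithms use the time marks of [3], a random shift as in capacitated lot sizing [11], the ellipsoid technique of Carr et al. [5], and Zelikovsky's relative greedy method [19].

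Section 2 formulates the problem. Section 3 gives the reduction on which the lower bound rests, and Section 4 proves the lower bound. Section 5 gives a basic rounding scheme, which Section 6 generalizes.

## 2 Formulation

The time slots are $\mathcal T=\{1,\dots,T\}$. Job $j\in J$ must run in $p_j$ distinct slots of its window $I_j=\{r_j+1,\dots,d_j\}$. A set $S\subseteq\mathcal T$ is *$h$-feasible* if all jobs can be scheduled in $S$ with at most $g+h$ jobs per slot. It is *feasible* if it is $0$-feasible. We assume that $\mathcal T$ is feasible.

Slot $t$ has a rational cost $c_t\ge0$. We write $\mathrm{OPT}$ for the minimum cost of a feasible set, so $\mathrm{OPT}$ always refers to capacity $g$. Running times are measured in $N=|J|+T$ and the length of the costs. We write $\log$ for $\log_2$.

**Linear Programming Formulation** We use the LP of [7], with costs. It has variables $x_t\in[0,1]$ and $y_{jt}\ge0$, where $y_{jt}=0$ for $t\notin I_j$.

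$$
\begin{aligned}
\min \sum_{t} c_tx_t\quad&\text{subject to}\\
\sum_{t}y_{jt}&=p_j &&\forall j\in J &&(1)\\
\sum_{j}y_{jt}&\le g\,x_t &&\forall t\in\mathcal T &&(2)\\
y_{jt}&\le x_t &&\forall j\in J,\ \forall t\in\mathcal T &&(3)
\end{aligned}
$$

The *strengthened LP* of [3] also requires, for every interval $I$ of slots,

$$\sum_{t\in I}x_t\ge\Big\lceil \frac1g\sum_{j}\max\{0,\,p_j-|I_j\setminus I|\}\Big\rceil .\tag{4}$$

**Definition 1 (Additional Slot).** Take an optimal solution of (1)–(3) with unit costs. Let $\Gamma$ be the set of slots $t$ for which $(\sum_{s<t}x_s,\ \sum_{s\le t}x_s]$ contains a multiple of $1/2$. A slot outside $\Gamma$ is *additional*. The *additional slot problem* has cost $0$ on $\Gamma$ and cost $1$ elsewhere.

For $X\subseteq J$, let $p(X)=\sum_{j\in X}p_j$. Let $n_t(X)$ be the number of jobs of $X$ whose window contains $t$, and let $a_t(X)=\min\{g,n_t(X)\}$. The next fact follows from the max-flow min-cut theorem and the integrality of flows.

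**Fact 2.** For $z\in[0,1]^{\mathcal T}$, the least workload that must be left unassigned under (2) and (3) with $x=z$ is

$$D(z)=\max_{X\subseteq J}\Big(p(X)-\sum_t z_t\,a_t(X)\Big).$$

Moreover, $S$ is $h$-feasible if the jobs can be assigned fractionally to $S$, within their windows, with each slot receiving at most $1$ unit of each job and at most $g+h$ units in total.

## 3 Reduction from Hitting Set

A hitting set instance consists of points $1,\dots,m$ and a family $\mathcal E$ of $\mu$ nonempty sets of points, repetitions allowed. The *span* of $e\in\mathcal E$ is the interval $[\min e,\max e]$.

Here is an overview. Each point gets one additional slot, and each set $e$ gets long jobs that can finish only if a slot of a point of $e$ is open. Since windows are intervals, the jobs of different sets overlap and may use each other's capacity. We limit this in two ways. Sets of different colors have very different workloads. Sets of the same color have very different numbers of long jobs.

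**Definition 3 (Layout).** A *$(q,L)$-layout* gives each set $e$ a color $\chi(e)\in\{1,\dots,q\}$ and a depth $\rho(e)\in\{1,\dots,L\}$ with the following property. If $f\ne e$ have the same color and the span of $f$ contains a point of $e$, then $\rho(f)<\rho(e)$.

In particular, two sets that share a point have different colors.

**Construction.** Fix a $(q,L)$-layout and an integer $h\ge0$. Let $B=5\mu m^2$, and for each $e\in\mathcal E$ let

$$k_e=(h+1)B^{\rho(e)},\qquad w_e=B^{L+2\chi(e)-\rho(e)},\qquad M_e=k_ew_e=(h+1)B^{L+2\chi(e)}.$$

The time horizon consists of segments $1,\dots,m$, in this order. For each set $e$ containing $i$, segment $i$ has a run $H_{e,i}$ of $w_e$ slots, called a *hub* of $e$. These hubs appear in decreasing order of color. They are followed by a single slot $o_i$, which ends the segment.

We define the jobs together with a partial schedule, the *base assignment*.

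i. *Short jobs.* For each $i\in e$, the set $e$ has $BM_e$ unit jobs whose window runs from the first slot of $H_{e,i}$ to $o_i$. The base assignment puts $Bk_e$ of them in each slot of $H_{e,i}$.

ii. *Long jobs.* The set $e$ has $k_e$ identical jobs whose window is the union of segments $\min e,\dots,\max e$. The base assignment runs each of them in every slot of this window that lies in a hub of a set $f\neq e$ with $\chi(f)\ge\chi(e)$. The processing time is the number of these slots plus $w_e$.

iii. *Tight jobs.* Let $g$ be one more than the total number of short and long jobs. In each hub slot, add unit jobs whose window is that slot alone, until the base assignment has load exactly $g$ there.

Every hub slot has a tight job, so it is open in every schedule. The base assignment completes all jobs except that each long job of $e$ lacks $w_e$ units.

Let $G=B^{L+2q+2}$. There are at most $2\mu mB\,(h+1)B^{L+2q}<(h+1)G$ short and long jobs, and $T\le G$. Hence

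$$h<g\le(h+1)G,\qquad N\le 3(h+1)G^2.\tag{5}$$

**Lemma 1.** If $P$ is a hitting set, then the hub slots together with $\{o_i\mid i\in P\}$ form a feasible set.

*Proof.* Start from the base assignment. For each $e$, choose $i\in e\cap P$ and move the short jobs placed in $H_{e,i}$ to $o_i$. This frees $Bk_e$ units in each of the $w_e$ slots of $H_{e,i}$. Run all $k_e$ long jobs of $e$ in each of these slots, which they did not use before. All jobs are now complete, and each $o_i$ holds fewer than $g$ jobs. ∎

**Lemma 2.** For every optimal solution of (1)–(3) with unit costs, $\Gamma$ is exactly the set of hub slots.

*Proof.* Set $x_t=1$ on the hub slots and $x_t=1/B$ on every $o_i$. For each $e$, choose any $i\in e$ and move a $1/B$ fraction of each short job placed in $H_{e,i}$ to $o_i$. This frees $k_e$ units in each slot of the hub, which is enough for the long jobs of $e$. The result satisfies (1)–(3).

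The tight jobs force $x_t=1$ on all hub slots. So in any optimal solution, the slots $o_i$ have total value at most $m/B\le1/5$. The accumulated value therefore reaches two multiples of $1/2$ in each hub slot and none in any $o_i$. ∎

**Lemma 3.** If $S$ is $h$-feasible, then $\{i\mid o_i\in S\}$ is a hitting set.

*Proof.* Suppose that some $e$ has $o_i\notin S$ for all $i\in e$, and fix a schedule in $S$ with capacity $g+h$. Let $X$ be the short and long jobs of $e$ and of all sets of smaller color. Let $A$ be the union of the hubs of these sets.

The *gain* of a slot is the number of jobs of $X$ that the schedule runs there, minus the number that the base assignment runs there. The total gain is at least $k_ew_e=M_e$. We bound it for three kinds of slots.

*Hub slots outside $A$.* Such a slot belongs to a set $f\ne e$ with $\chi(f)\ge\chi(e)$. It lies in no window of a short job of $X$, because the hubs in a segment have decreasing colors. Every long job of $X$ whose window contains it already runs there in the base assignment. So its gain is at most $0$.

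*Slots of $A$.* The base load is $g$ and the tight jobs cannot move. Hence the gain is at most $h$ plus the number of short and long jobs outside $X$ that the base assignment runs there.

Such a job must be a long job of a set $f\ne e$ with $\chi(f)\ge\chi(e)$. In the base assignment, it uses only hubs of color at least $\chi(f)$. So the slot lies in a hub of $e$, we have $\chi(f)=\chi(e)$, and the span of $f$ contains a point of $e$. Definition 3 gives $k_f\le k_e/B$. These jobs therefore contribute at most $\mu(k_e/B)\cdot mw_e=\mu mM_e/B$ in total.

Each hub in $A$ has at most $B^{L+2\chi(e)-1}$ slots, so also $h|A|\le\mu mM_e/B$.

*The slots $o_i$.* The short jobs of $e$ cannot use any of these that is open. The set $e$ has $k_e\le M_e/B^2$ long jobs. A set $f$ of smaller color has $M_f\le M_e/B^2$, so it has at most $k_f+mBM_f\le 2mM_e/B$ short and long jobs. Thus each of the $m$ slots gains at most $2\mu mM_e/B$.

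The total gain is at most $4\mu m^2M_e/B<M_e$, a contradiction. ∎

By Lemmas 1–3, the minimum number of additional slots equals the minimum size of a hitting set, with capacity $g$ as well as with capacity $g+h$. However, the instance has size exponential in $q+L$. The next section finds hard instances in which $q+L$ is small.

## 4 Hardness of Approximation

We use ETH in the following form: 3SAT formulas with $n$ clauses cannot be decided in deterministic time $2^{o(n)}$ [9].

A *Label Cover* instance consists of a bipartite graph with sides $U,V$, an alphabet $\Sigma$, and a map $\pi_{uv}:\Sigma\to\Sigma$ for each edge $uv$. A labeling $\phi:U\cup V\to\Sigma$ satisfies $uv$ if $\pi_{uv}(\phi(u))=\phi(v)$. The *value* of the instance is the largest fraction of edges that one labeling satisfies. We use the following case of the Moshkovitz–Raz theorem [15] (see [14, Theorem 10] for this form).

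**Fact 4.** A 3SAT formula with $n$ clauses can be reduced in time $2^{\mathrm{polylog}\,n}$ to a bi-regular Label Cover instance with at most $n^{1+o(1)}$ vertices and edges and with $|\Sigma|\le2^{\mathrm{polylog}\,n}$. The value is $1$ if the formula is satisfiable, and at most $1/\log^2n$ otherwise.

**Lemma 4.** Fix $\eta\in(0,1)$ and let $\ell=\lfloor(\eta/4)\log n\rfloor$. Given a formula with $n$ clauses, in time $2^{o(n)}$ one can either decide it, or construct an integer $n'$ and a hitting set instance with a $(q,L)$-layout such that:

i. $m,\mu\le2^{\mathrm{polylog}\,n}$ and $q+L\le n^{1/2+\eta/4+o(1)}$;

ii. if the formula is satisfiable, there is a hitting set of size $n'$;

iii. otherwise, every hitting set has more than $\ell n'/6$ points.

*Proof.* We may assume that $n$ is large. Apply Fact 4. If one side has fewer than $n/(\log n\cdot\log|\Sigma|)$ vertices, we decide the formula by trying all labelings of that side. Otherwise both sides have $n^{1\pm o(1)}$ vertices, and all degrees are $n^{o(1)}$ by bi-regularity.

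Replace each vertex of the smaller side by copies that inherit its edges. The number of copies is the ratio of the two sizes, rounded down. The value does not change, since all copies of a vertex have the same best label once the other side is labeled. The graph is still bi-regular, and its maximum degree is $\Delta=n^{o(1)}$. With $n'=|U|+|V|=n^{1\pm o(1)}$, each side has at least $n'/3$ vertices.

*The sets.* We need a family $Z\subseteq\{0,1\}^\Sigma$ such that every assignment of bits to at most $\ell$ labels agrees with some $z\in Z$. This is a universal set [16], and the following simple construction suffices. There are at most $(2|\Sigma|+1)^\ell$ such assignments. By conditional expectations, we can always find a vector that agrees with at least a $2^{-\ell}$ fraction of those not yet covered. Repeating this gives, in time $2^{\mathrm{polylog}\,n}$, a family with

$$|Z|\le 1+2^\ell\,\ell\ln(2|\Sigma|+1)\le n^{\eta/4+o(1)}.$$

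The points are the pairs of a vertex and a label. For each edge $uv$ and each $z\in Z$, take the set

$$e(uv,z)=\{(u,a)\mid z(\pi_{uv}(a))=1\}\ \cup\ \{(v,b)\mid z(b)=0\}.$$

For every label $a$, this set contains $(u,a)$ or $(v,\pi_{uv}(a))$. Hence it is nonempty, and ii holds.

For iii, suppose a hitting set has at most $\ell n'/6$ points. Let $\Lambda_v$ be the set of labels that it selects for vertex $v$. By bi-regularity, the average of $|\Lambda_u|+|\Lambda_v|$ over the edges is at most $\ell/2$. So at least half of the edges have $|\Lambda_u|+|\Lambda_v|\le\ell$.

For such an edge, $\pi_{uv}(\Lambda_u)$ meets $\Lambda_v$. Otherwise some $z\in Z$ is $0$ on the former and $1$ on the latter, and $e(uv,z)$ is not hit. Now label each vertex by a random member of its list, or arbitrarily if the list is empty. Each such edge is satisfied with probability at least $4/\ell^2$. The value is therefore at least $2/\ell^2>1/\log^2n$, so the formula is satisfiable.

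*The layout.* Partition the edges into $\Delta$ matchings by König's theorem. We order the vertices with $U$ before $V$. Two edges $uv,u'v'$ of a matching, with $u$ before $u'$, *cross* if $v$ is before $v'$. Otherwise they are *nested*.

Let $L=\lceil4\sqrt{n'}\rceil$. Order $U$ arbitrarily and $V$ uniformly at random. Given $L$ edges of one matching, they cross pairwise with probability $1/L!$. The expected number of such pairwise crossing $L$-tuples is at most

$$\Delta\binom{n'}{L}\frac1{L!}\le\Delta\Big(\frac{7.4\,n'}{L^2}\Big)^L\le\Delta\,2^{-L}<1 .$$

We find an order with no such tuple by conditional expectations, fixing the order of $V$ from left to right. The conditional probability for a tuple is either $0$ or $1/i!$, where $i$ is its number of unplaced endpoints. So this takes time $2^{O(L\log n')}=2^{o(n)}$.

In each matching, sort the edges by their endpoints in $U$. Group them by the length of the longest pairwise crossing sequence that ends with the edge. There are fewer than $L$ groups, and the edges of a group are pairwise nested. Cut the groups into pieces of at most $L$ edges. Each matching yields at most $L+n'/L\le2L$ pieces.

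Number the points according to the order of their vertices. The color of $e(uv,z)$ is the pair consisting of $z$ and the piece containing $uv$, with colors numbered arbitrarily. Its depth is the position of $uv$ in the piece, counted from the outermost edge.

Two sets of the same color come from nested edges with four distinct endpoints. The span of the inner set contains no point of the outer set, so Definition 3 holds. The number of colors is $q\le2L\Delta|Z|\le n^{1/2+\eta/4+o(1)}$, which completes the proof of i. ∎

**Theorem 1.** Assume ETH and fix $\eta\in(0,1)$. No algorithm with running time $2^{O((\log N)^{2-\eta})}$ finds, for every sufficiently large instance of the additional slot problem, a $\lfloor g^{1-\eta}\rfloor$-feasible set with at most

$$\frac{\eta}{24}\log\log N\cdot\mathrm{OPT}$$

additional slots. This holds for every choice of the optimal LP solution in Definition 1.

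*Proof.* Given a formula with $n$ clauses, apply Lemma 4. Unless this decides the formula, apply the construction of Section 3 with $h=G^{\lceil2/\eta\rceil}$. Note that $G$ does not depend on $h$.

By (5), we have $g\le2hG$ and $g^\eta\ge h^\eta\ge2G$, so $g^{1-\eta}\le h$. Since $\log B\le\mathrm{polylog}\,n$, (5) also gives

$$\log N=O(\log G)\le n^{1/2+\eta/4+o(1)}.$$

As $(1/2+\eta/4)(2-\eta)=1-\eta^2/4$, building the instance and running the algorithm take time $2^{o(n)}$. For large $n$, the ratio of the algorithm is at most $(\eta/24)(3/4+o(1))\log n<\ell/6$.

By Lemma 2, the additional slots are the slots $o_i$. If the formula is satisfiable, Lemma 1 gives $\mathrm{OPT}\le n'$, so the algorithm opens fewer than $\ell n'/6$ of them. If not, it opens more than $\ell n'/6$ of them by Lemma 3. This decides the formula, contradicting ETH. ∎

The theorem also has a consequence for the original problem with unit costs: no efficient rounding method comes close to the least possible rounding loss on every instance.

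**Corollary 1.** Consider unit costs. Let $\mathrm{OPT}_1$ be the minimum active time, and let $\mathrm{LP}$ be the value of (1)–(3) or of (1)–(4). Assuming ETH, no polynomial time algorithm finds, on all sufficiently large instances, a feasible set $S$ with

$$|S|-\mathrm{LP}\le\alpha\,(\mathrm{OPT}_1-\mathrm{LP}),\qquad \alpha=\tfrac1{48}\log\log N.$$

*Proof.* In the instances above, every feasible set contains $\Gamma$, and $|\Gamma|\le\mathrm{LP}$. For large $N$ we have $\alpha\ge1$, so the inequality implies $|S|-|\Gamma|\le\alpha(\mathrm{OPT}_1-|\Gamma|)$. The proof of Theorem 1 with $\eta=1/2$ excludes this. ∎

## 5 LP Rounding

From now on the costs are arbitrary. We round with time marks, with three changes from [3]. The spacing is a parameter, the marks are shifted at random, and only small LP values are accumulated.

Let $(x,y)$ satisfy (1)–(3) and let $0<\delta\le1/2$. A slot is *heavy* if $x_t\ge\delta$, and *light* otherwise. The *weight* of an interval of slots is the sum of $x_t$ over its light slots. Let $\sigma_t$ be the weight of $\{1,\dots,t\}$, with $\sigma_0=0$.

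```
Algorithm 1  Rounding Scheme (x, δ)
  Choose θ uniformly in (0, δ].
  Mark each light slot t such that (σ_{t-1}, σ_t] contains
      θ + iδ for some integer i ≥ 0.
  Open the heavy slots and the marked slots.
```

**Fact 5.** An interval with $i$ marked slots has weight less than $(i+1)\delta$. Moreover, a value of $\theta$ for which the cost is at most $\sum_tc_t\min\{1,x_t/\delta\}$ can be found in polynomial time.

*Proof.* A light slot contains at most one of the numbers $\theta+i\delta$, which gives the first claim. It is marked with probability $x_t/\delta$, so the stated bound is the expected cost. There are at most $T+1$ outcomes, and we try them all. ∎

A *stretch* is a maximal interval without marked slots.

**Lemma 5.** If the light slots of each stretch carry total workload at most $h$ in $y$, then Algorithm 1 returns an $h$-feasible set.

*Proof.* We move the workload out of the closed slots and apply Fact 2.

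Suppose first that $I_j$ contains a marked slot. For each closed slot $t\in I_j$, one of the marked slots bordering the stretch of $t$ also lies in $I_j$. Move $y_{jt}$ there. A marked slot then holds workload only from light slots in an interval with one marked slot. This interval has weight less than $2\delta\le1$. By (2) and (3), the slot holds at most $g$ units in total and at most $1$ unit of each job.

Otherwise $I_j$ lies inside one stretch. Let $b$ be its number of heavy slots. By (1) and (3), we have $p_j\le b+\delta$, so $p_j\le b$. Hence the workload of $j$ in light slots can be moved to heavy slots of $I_j$, with at most $1$ unit of $j$ in each.

A heavy slot receives workload only from the light slots of its own stretch, so its load is at most $g+h$. ∎

**Theorem 2.** For every integer $1\le h\le g/2$, one can find in polynomial time an $h$-feasible set whose cost is at most $g/h$ times the value of (1)–(3).

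*Proof.* Take $\delta=h/g$. A stretch has weight less than $\delta$, so its light slots carry at most $g\delta=h$ units. Apply Lemma 5 and Fact 5. ∎

**Integrality Gap** The factor $g/h$ is optimal up to a constant, even for the strengthened LP. Let $h\ge0$ and $b=2h+1\le g/2$. Take four slots with costs $0,0,0,1$, and the following jobs:

- $g$ unit jobs with window $\{1\}$;
- $g$ unit jobs with window $\{3,4\}$;
- $b$ jobs with processing time $2$ and window $\{1,2,3\}$.

If slot 4 is closed, slots 1 and 3 must hold $2g+b>2(g+h)$ units. So every $h$-feasible set costs $1$.

On the other hand, $x=(1,1,1,b/g)$ satisfies (1)–(3). Run the last $b$ jobs in slots 2 and 3, and put a $b/g$ fraction of each job with window $\{3,4\}$ in slot 4. Constraint (4) holds on intervals avoiding slot 4, since the instance is feasible. For the intervals of lengths $1,2,3,4$ that end at slot 4, its right side is $0,1,2,3$, so it holds there too. The gap is thus at least $g/(2h+1)$.

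**Bounded Processing Times** The example shows that we need other constraints if there is no extra capacity. Every integral solution satisfies

$$\sum_{t\in Q}x_t\ge1\qquad\text{for all }Q\subseteq\mathcal T\text{ such that }\mathcal T\setminus Q\text{ is infeasible}.\tag{6}$$

Let $p=\max_jp_j$ and $\delta=1/(2p)$.

**Lemma 6.** Suppose that $(x,y)$ satisfies (1)–(3), and that (6) holds whenever $Q$ is the set of light slots of an interval. Then Algorithm 1 returns a feasible set.

*Proof.* For $X\subseteq J$, let $R(X)=p(X)-\sum_{t\text{ heavy}}a_t(X)$. If the output is infeasible, Fact 2 gives a set $X$ with $R(X)>\sum_{t\text{ marked}}a_t(X)$.

Number the marked slots from left to right and split them by their residues modulo $p$. One class $C$ satisfies

$$p\sum_{t\in C}a_t(X)<R(X).\tag{7}$$

Let $C_0=\{t\in C\mid n_t(X)<g\}$ and $C_1=C\setminus C_0$. Delete from $X$ all jobs whose window meets $C_0$. This deletes at most $\sum_{t\in C_0}a_t(X)$ jobs, and each deletion lowers $R$ by at most $p$.

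The remaining jobs split into sets $X_I$, one for each maximal interval $I$ avoiding $C_0$. The function $R$ is additive over these sets. If $I$ contains $i$ slots of $C_1$, it contains at most $(i+1)p-1$ marked slots. By Fact 5, its weight is less than $(i+1)/2$.

If $i=0$, then (6) shows that closing only the light slots of $I$ leaves a feasible set. So $X_I$ can be scheduled in heavy slots, and $R(X_I)\le0$.

If $i\ge1$, then (1)–(3) give $p(X_I)\le\sum_{t\in I}x_ta_t(X_I)$. So $R(X_I)\le g(i+1)/2\le gi$.

Summing over the intervals gives

$$R(X)\le p\sum_{t\in C_0}a_t(X)+g|C_1|\le p\sum_{t\in C}a_t(X),$$

which contradicts (7). ∎

**Theorem 3.** A feasible set of cost at most $2p\cdot\mathrm{OPT}$ can be found in polynomial time.

*Proof.* Scale the costs to integers. For an integer $\beta$, run the ellipsoid method on (1)–(3), (6) and $\sum_tc_tx_t\le\beta$. At each point that satisfies the explicit constraints, test the $O(T^2)$ constraints required by Lemma 6, using one maximum flow computation for each. If one is violated, return it as a cut. Otherwise, stop and round to a feasible set of cost at most $2p\beta$.

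The method must stop and round whenever $\beta\ge\mathrm{OPT}$. Binary search therefore finds a successful $\beta\le\mathrm{OPT}$. ∎

## 6 Generalized Rounding Scheme

We now replace the factor $g/h$ of Theorem 2 by a logarithm. Lemma 5 only needs the light slots to carry little workload. We achieve this by opening some slots in advance, chosen greedily.

Fix an integer $1\le h\le g$ and an optimal solution $x$ of (1)–(3).

**Definition 6 (Potential).** For $F\subseteq\mathcal T$, consider the assignments $y$ that satisfy (1)–(3) after $x_t$ is raised to $1$ on $F$. Write $u_t=\sum_jy_{jt}$. The *potential* $\Psi(F)$ is the minimum of $\frac1h\sum_{t\notin F}c_tu_t$ over these assignments.

The potential is the value of a minimum cost flow. It is $0$ on feasible sets, and $\Psi(\emptyset)\le(g/h)\mathrm{OPT}$ by (2).

**Lemma 7.** The function $\Psi$ is nonincreasing and supermodular.

*Proof.* By Fact 2, $D$ is nonincreasing. We first show that

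$$D(z)+D(z')\le D(z\vee z')+D(z\wedge z'),\tag{8}$$

where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

Let $X,X'$ attain $D(z),D(z')$. Use $X\cap X'$ for $z\vee z'$ and $X\cup X'$ for $z\wedge z'$. The processing times on the two sides agree. Each $a_t$ is monotone and submodular, so for $z_t\ge z'_t$ we have

$$z_ta_t(X\cap X')+z'_ta_t(X\cup X')\le z'_t\big(a_t(X)+a_t(X')\big)+(z_t-z'_t)a_t(X)=z_ta_t(X)+z'_ta_t(X').$$

The case $z_t<z'_t$ is symmetric, and (8) follows.

For $\lambda\ge0$, let $z^{F,\lambda}_t$ be $1$ if $t\in F$, be $x_t$ if $t\notin F$ and $c_t\le\lambda$, and be $0$ otherwise. Every assignment in Definition 6 puts at least $D(z^{F,\lambda})$ units in the slots outside $F$ that cost more than $\lambda$.

One assignment attains this bound for all $\lambda$ at once. Start with a maximum flow into $F$, add the other slots in increasing order of cost, and augment to a maximum flow after each addition. Augmenting paths never lower the load of a slot, so the slots added earlier keep their maximum total load. Therefore

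$$h\,\Psi(F)=\int_0^\infty D(z^{F,\lambda})\,d\lambda .$$

Finally, $z^{F\cup F',\lambda}=z^{F,\lambda}\vee z^{F',\lambda}$ and $z^{F\cap F',\lambda}=z^{F,\lambda}\wedge z^{F',\lambda}$. The lemma follows by integration. ∎

```
Algorithm 2  Generalized Rounding Scheme
  F ← the slots of cost 0
  while some t ∉ F has Ψ(F) − Ψ(F ∪ {t}) > c_t do
      Add to F a slot t maximizing (Ψ(F) − Ψ(F ∪ {t})) / c_t.
  end while
  Let y attain Ψ(F), with loads u_t.
  x'_t ← 1 for t ∈ F
  x'_t ← min{1, x_t + u_t/(2h)} for t ∉ F
  Run Algorithm 1 on (x', 1/2), choosing θ by Fact 5.
```

**Lemma 8.** At the end of the loop, $\sum_{t\in F}c_t+\Psi(F)\le(1+\ln(g/h))\,\mathrm{OPT}$.

*Proof.* The claim is clear if $\mathrm{OPT}=0$. Otherwise let $O$ be an optimal feasible set. Since $\Psi(F\cup O)=0$, Lemma 7 gives

$$\sum_{t\in O\setminus F}\big(\Psi(F)-\Psi(F\cup\{t\})\big)\ge\Psi(F).$$

So whenever $\Psi(F)>0$, the best ratio is at least $\Psi(F)/\mathrm{OPT}$. In particular, the loop ends with $\Psi(F)\le\mathrm{OPT}$.

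Every chosen ratio also exceeds $1$. Hence a step that lowers the potential from $\psi$ to $\psi'$ costs at most $\int_{\psi'}^{\psi}\min\{1,\mathrm{OPT}/s\}\,ds$. The final potential equals the integral of the same function from $0$ to $\Psi(F)$. The total is at most

$$\int_0^{(g/h)\mathrm{OPT}}\min\{1,\mathrm{OPT}/s\}\,ds=(1+\ln(g/h))\,\mathrm{OPT}.\qquad∎$$

**Theorem 4.** For every integer $1\le h\le g$, Algorithm 2 returns an $h$-feasible set of cost at most $(3+\ln(g/h))\,\mathrm{OPT}$.

*Proof.* The pair $(x',y)$ satisfies (1)–(3). Every light slot has $u_t\le2hx'_t$, and every stretch has weight less than $1/2$. So the light slots of a stretch carry at most $h$ units, and Lemma 5 applies.

By Fact 5, the cost is at most

$$\sum_{t\in F}c_t+2\sum_{t\notin F}c_tx'_t\le\sum_{t\in F}c_t+2\,\mathrm{OPT}+\Psi(F).$$

Lemma 8 completes the proof. ∎

**Running Time Analysis** Algorithm 2 solves one linear program. Its loop has at most $T$ iterations, each with $O(T)$ minimum cost flow computations. It then compares at most $T+1$ outcomes of Algorithm 1, and one maximum flow computation gives the schedule. The running time is therefore polynomial, with a degree that does not depend on $h$.
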